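\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\bx}{{\boldsymbol{x}}}
\newcommand{\by}{{\boldsymbol{y}}}
\newcommand{\bz}{{\boldsymbol{z}}}
\newcommand{\bu}{{\boldsymbol{u}}}
\newcommand{\bv}{{\boldsymbol{v}}}
\newcommand{\bw}{{\boldsymbol{w}}}
\newcommand{\bd}{{\boldsymbol{d}}}
\newcommand{\be}{{\boldsymbol{e}}}

\title{A short proof of the non-SOS Positivstellens\"atze\\ for polynomial matrix inequalities}
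\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo extended the theorems of Handelman and Krivine--Stengle to sets defined by a polynomial
matrix inequality (PMI), with certificates built from Kronecker powers of the defining matrix
or of its dilation. This paper gives a short elementary proof of both extensions.
If a polynomial has no certificate, we construct a feasible point at which it is nonpositive,
one coordinate at a time. Each coordinate is the supremum of a set of real numbers, and one
three-term identity shows that the construction can always be continued.
The argument does not use the Krein--Milman theorem, Zorn's lemma, P\'olya's theorem, or any
earlier Positivstellensatz.
\end{abstract}

\noindent{\small\textbf{Key words.} Positivstellens\"atze, polynomial matrix inequality,
Archimedean semiring, Kronecker power

\noindent\textbf{MSC codes.} 14P10, 13J30, 90C23, 90C22}

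\section{Introduction}

A Positivstellensatz turns the positivity of a polynomial $f\in\RR[\bx]:=\RR[x_1,\ldots,x_n]$
on a semialgebraic set into an algebraic identity that can be checked directly.
In the theorems of Schm\"udgen \cite{Schm} and Putinar \cite{Put}, the identity involves
sums of squares (SOS). Other certificates need no squares. Handelman \cite{Han} represented
polynomials positive on a polytope by nonnegative combinations of products of the defining
linear polynomials. The Krivine--Stengle certificate \cite{Kri} (see also \cite{Vas}) handles
nonlinear constraints $0\le g_j\le 1$ with products of the $g_j$ and the $1-g_j$.

Both kinds of certificate have counterparts for a set
\begin{equation}\label{eq:K}
\K:=\{\bx\in\RR^n\mid G(\bx)\succeq 0\}
\end{equation}
given by a symmetric polynomial matrix $G$ of size $q$. The SOS version is due to Scherer and
Hol \cite{SH}. Guo \cite{Guo} obtained non-SOS representations
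\begin{equation}\label{eq:rep}
f(\bx)=\lambda_0+\sum_{k=1}^m\left\langle\Lambda_k,F(\bx)^{\otimes k}\right\rangle,
\qquad \lambda_0\ge 0,\quad \Lambda_k\succeq 0,
\end{equation}
for every $f$ positive on $\K$, in two situations. In the first, $G$ is linear, $\K$ is compact
with nonempty interior, and $F=G$ \cite[Theorem 3.12]{Guo}. In the second, $G$ satisfies
Assumption~\ref{as:nonlin} below and $F$ is the dilation
$\wt G:=\operatorname{diag}(G,I_q-G)$ \cite[Theorem 3.17]{Guo}.

The proof in \cite{Guo}, which follows \cite{Vas}, separates $f$ from the cone of certificates
and studies extreme positive functionals. One can shorten it by checking that the cone is an
Archimedean semiring and quoting the representation theorem of Krivine \cite{Kri}, also known
as the Kadison--Dubois theorem. Schm\"udgen and Sch\"otz \cite[Section 5]{SS} treated compact
convex sets in this way. The difficulty then lies in the quoted theorem. Its usual proofs rest
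on extreme functionals \cite{BSS}, on maximal modules \cite{BS,Mar}, on P\'olya's theorem
\cite{Ave,BW,Schw}, or on the Positivstellensatz for quadratic modules \cite{SS}.

\vskip 5pt
\noindent{\itshape Contributions.}
We prove Guo's theorems without quoting the representation theorem or using any of these tools.

(i) The main step is Lemma~\ref{lem:key}. If $\lambda$ is the supremum of the lower bounds that
the cone certifies for a polynomial $a$, then the equation $a=\lambda$ can be added to the cone
without producing $-1$. Applying this to $f,x_1,\ldots,x_n$ in turn gives the point we need
(Proposition~\ref{prop:main}).

(ii) What remains is to bound a set of generators of $\RR[\bx]$, which takes one paragraph in
the linear case (Theorem~\ref{th:lin}) and one in the nonlinear case (Theorem~\ref{th:nonlin}).
The only outside result needed is that a convex cone in $\RR^n$ other than $\RR^n$ lies in a
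half-space, and it is needed only in the linear case.

(iii) As a supplement, we deduce Guo's sparse representation without passing through an SOS
theorem (Theorem~\ref{th:sparse}).

The contribution is the proof in (i), not the statements. Proposition~\ref{prop:main} is a case
of Krivine's theorem, and the identity in Lemma~\ref{lem:key} is a variant of the descent step
in the proof of Becker and Schwartz \cite{BS} (see \cite[Theorem 5.4.4]{Mar}). What is new, to
our knowledge, is that this one step also constructs the point, so that the rest of the
classical proof can be dropped.

\vskip 7pt
Section~\ref{sec:pre} fixes the terminology, and Section~\ref{sec:pos} contains the proofs.
Section~\ref{sec:comp} compares them with earlier arguments, and Section~\ref{sec:con} concludes.

\section{Notation and preliminaries}\label{sec:pre}

We write $\RR_+$ for the nonnegative reals, $[n]$ for $\{1,\ldots,n\}$, and $\be_i$ for the
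standard basis vectors. The sets of positive semidefinite (PSD) matrices and of symmetric
polynomial matrices of size $q$ are $\bS^q_+$ and $\bS[\bx]^q$. We put
$\langle A,B\rangle=\operatorname{tr}(A^\intercal B)$, and $A^{\otimes k}$ is the $k$-th
Kronecker power of $A$. A statement containing $\pm$ is asserted for both signs.

\begin{definition}
A \emph{semiring} is a set $S\subseteq\RR[\bx]$ that contains $\RR_+$ and is closed under sums
and products. It is \emph{proper} if $-1\notin S$, or equivalently if it contains no negative
constant. A polynomial $p$ is \emph{$S$-bounded} if $N\pm p\in S$ for some real $N>0$.
The semiring $S$ is \emph{Archimedean} if every polynomial is $S$-bounded.
\end{definition}

The following fact is standard; see, e.g., \cite[Lemma 2.4]{SS}.

\begin{lemma}\label{lem:bdd}
For any semiring $S$, the $S$-bounded polynomials form a subalgebra of $\RR[\bx]$ containing $\RR$.
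\end{lemma}
\begin{proof}
Constants are $S$-bounded, and so are sums and real multiples of $S$-bounded polynomials.
If $N\pm p\in S$ and $N'\pm p'\in S$, then
\[
NN'\pm pp'=\tfrac12(N+p)(N'\pm p')+\tfrac12(N-p)(N'\mp p')\in S.\qedhere
\]
\end{proof}

For $F\in\bS[\bx]^s$, the polynomials of the form \eqref{eq:rep} make up the cone
\[
\mH(F):=\left\{\lambda_0+\sum_{k=1}^m\left\langle\Lambda_k,F^{\otimes k}\right\rangle
\ \Big|\ m\in\N,\ \lambda_0\in\RR_+,\ \Lambda_k\in\bS_+^{s^k},\ k\in[m]\right\}.
\]
(In the nonlinear case, \cite{Guo} writes $\mH(G)$ for our $\mH(\wt G)$.)
As observed in \cite{Guo}, this cone is a semiring, because
\[
\left\langle\Lambda,F^{\otimes k}\right\rangle\left\langle\Lambda',F^{\otimes\ell}\right\rangle
=\left\langle\Lambda\otimes\Lambda',F^{\otimes(k+\ell)}\right\rangle
\]
and a Kronecker product of PSD matrices is PSD. It contains
$\bv^\intercal F\bv=\langle\bv\bv^\intercal,F\rangle$ for every $\bv\in\RR^s$.

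\section{Proofs of the non-SOS Positivstellens\"atze}\label{sec:pos}

We first prove the representation \eqref{eq:rep} whenever $\mH(F)$ is Archimedean, and then
verify this property in the linear and the nonlinear case.

\subsection{Constructing a point}

\begin{lemma}\label{lem:key}
Let $S$ be a proper Archimedean semiring and let $a\in\RR[\bx]$. Then
\[
\lambda:=\sup\{r\in\RR\mid a-r\in S\}
\]
is finite, and $S+(a-\lambda)\RR[\bx]$ is again a proper Archimedean semiring.
\end{lemma}
\begin{proof}
Choose $M$ with $M\pm a\in S$. Then $\lambda\ge -M$. If $a-r\in S$, then
$M-r=(M-a)+(a-r)\in S$, so $r\le M$. Thus $\lambda$ is finite, and $b:=a-\lambda$ satisfies
\begin{equation}\label{eq:edge}
b+\varepsilon\in S\quad\text{and}\quad b-\varepsilon\notin S\qquad\text{for all }\varepsilon>0.
\end{equation}
The sum of a semiring and an ideal is a semiring, and $S+b\,\RR[\bx]$ is Archimedean because it
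contains $S$. Suppose that it contains $-1$. Then $bp-1\in S$ for some $p\in\RR[\bx]$.
Choose $N>0$ with $N\pm p\in S$ and put $\varepsilon=1/(3N)$. Then
\begin{equation}\label{eq:id}
(bp-1)+(N-p)(b+\varepsilon)+\varepsilon(N+p)=Nb+2N\varepsilon-1=N(b-\varepsilon).
\end{equation}
The three terms on the left lie in $S$. Hence $b-\varepsilon\in S$, contrary to \eqref{eq:edge}.
\end{proof}

\begin{proposition}\label{prop:main}
Let $F\in\bS[\bx]^s$ and suppose that $\mH(F)$ is Archimedean. Then $\mH(F)$ contains every
polynomial that is positive on $\{\bx\in\RR^n\mid F(\bx)\succeq0\}$.
\end{proposition}
\begin{proof}
Put $S=\mH(F)$ and let $f\notin S$. We find a point $\bu$ with $F(\bu)\succeq0$ and $f(\bu)\le0$.

Since $N+f\in S$ for some $N>0$, we have $-N\notin S$, so $S$ is proper. Apply
Lemma~\ref{lem:key} to $a=f,x_1,\ldots,x_n$ in turn, each time with the semiring produced by the
previous step. This gives real numbers $\lambda,u_1,\ldots,u_n$ such that
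\[
T:=S+(f-\lambda)\RR[\bx]+(x_1-u_1)\RR[\bx]+\cdots+(x_n-u_n)\RR[\bx]
\]
is a proper semiring. Here $\lambda=\sup\{r\mid f-r\in S\}\le0$, because $f\notin S$.

Let $\bu=(u_1,\ldots,u_n)$ and $h\in T$. The polynomial $h(\bu)-h$ lies in the ideal generated
by the $x_i-u_i$, so the constant $h(\bu)$ lies in $T$. As $T$ is proper, $h(\bu)\ge0$.
Taking $h=\bv^\intercal F\bv$ for all $\bv\in\RR^s$ gives $F(\bu)\succeq0$.
Taking $h=\lambda-f$ gives $f(\bu)\le\lambda\le0$.
\end{proof}

\subsection{The linear case}

\begin{assumption}\label{as:lin}
$G(\bx)=A_0+\sum_{i=1}^nA_ix_i$ with real symmetric matrices $A_i$, and $\K$ is nonempty and compact.
\end{assumption}

No interior point is required, so the next statement contains \cite[Theorem 3.12]{Guo}.
Its proof uses the familiar recession argument, as in \cite[Lemma 5.1]{SS}.

\begin{theorem}\label{th:lin}
Under Assumption~\ref{as:lin}, every polynomial positive on $\K$ belongs to $\mH(G)$.
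\end{theorem}
\begin{proof}
We claim that the convex cone
\[
C:=\{(\langle U,A_1\rangle,\ldots,\langle U,A_n\rangle)\mid U\in\bS^q_+\}
\]
equals $\RR^n$. A convex cone in $\RR^n$ other than $\RR^n$, closed or not, lies in a half-space
$\{\by\mid\bd^\intercal\by\ge0\}$ with $\bd\ne\mathbf 0$ \cite[Corollary 11.7.3]{Roc}.
If $C$ did, then taking $U=\bv\bv^\intercal$ would give $\sum_id_iA_i\succeq0$. For $\bw\in\K$,
the ray $\bw+\RR_+\bd$ would then lie in the bounded set $\K$. This proves the claim.

Hence, for each $i\in[n]$ and each sign, some $U\in\bS^q_+$ satisfies
$\langle U,G\rangle=\langle U,A_0\rangle\pm x_i$. Adding nonnegative constants shows that $x_i$
is $\mH(G)$-bounded. By Lemma~\ref{lem:bdd}, $\mH(G)$ is Archimedean, and
Proposition~\ref{prop:main} applies.
\end{proof}

\subsection{The nonlinear case}

Now let $G\in\bS[\bx]^q$ have any degree, and recall that $\wt G=\operatorname{diag}(G,I_q-G)$.
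The hypothesis and the conclusion below are those of \cite[Theorem 3.17]{Guo}.

\begin{assumption}\label{as:nonlin}
(i) $\K$ is compact, and $G\preceq I_q$ on $\K$; (ii) $\RR[\bx]=\mH(\wt G)-\mH(\wt G)$.
\end{assumption}

\begin{theorem}\label{th:nonlin}
Under Assumption~\ref{as:nonlin}, every polynomial positive on $\K$ belongs to $\mH(\wt G)$.
\end{theorem}
\begin{proof}
Put $S=\mH(\wt G)$ and $g_{\bv}=\bv^\intercal G\bv$ for $\bv\in\RR^q$. The two diagonal blocks of
$\wt G$ give $g_{\bv}\in S$ and $\|\bv\|^2-g_{\bv}\in S$, so $g_{\bv}$ is $S$-bounded.
By (ii), every element of $\RR[\bx]$ is a polynomial in the entries
\[
G_{ij}=\tfrac14\left(g_{\be_i+\be_j}-g_{\be_i-\be_j}\right),\qquad i,j\in[q].
\]
Thus $S$ is Archimedean by Lemma~\ref{lem:bdd}. By (i), the inequality $\wt G\succeq0$ defines
$\K$, and Proposition~\ref{prop:main} applies.
\end{proof}

This completes the proof of the two main theorems of \cite{Guo}.

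\begin{remark}
The construction has a direct meaning in optimization. Let $F=G$ or $F=\wt G$ as above, let
$\K\ne\emptyset$, and let $f$ be any polynomial. Elements of $\mH(F)$ are nonnegative on $\K$.
So $\mH(F)$ is proper, and $\lambda=\sup\{r\mid f-r\in\mH(F)\}$ is at most $\min_{\K}f$. This
$\lambda$ is the limit of the semidefinite bounds of \cite[Section 4]{Guo}. The construction in
Proposition~\ref{prop:main} yields $\bu\in\K$ with $f(\bu)\le\lambda$. Hence those bounds
converge to the minimum, and $\bu$ is a minimizer.
\end{remark}

\subsection{The sparse case}

The sparse representation \cite[Theorem 3.23]{Guo} is derived there from the two main theorems
and a sparse SOS Positivstellensatz \cite{KM}. The splitting idea of Grimm, Netzer and
Schweighofer \cite{GNS} lets us replace the latter by the Weierstrass approximation theorem.
For $J\subseteq[n]$, write $\bx_J=(x_j)_{j\in J}$.

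\begin{assumption}\label{as:sparse}
We have $[n]=J_1\cup\cdots\cup J_t$ and $G=\operatorname{diag}(G_1,\ldots,G_t)$, where:
\begin{enumerate}
\item[(i)] each $G_i$ depends only on $\bx_{J_i}$ and, in these variables, satisfies
Assumption~\ref{as:lin} (put $F_i=G_i$) or Assumption~\ref{as:nonlin} (put $F_i=\wt G_i$);
\item[(ii)] for each $i>1$ there is $k<i$ with $J_i\cap(J_1\cup\cdots\cup J_{i-1})\subseteq J_k$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{th:sparse}
Under Assumption~\ref{as:sparse}, if $f=f_1+\cdots+f_t$ with $f_i\in\RR[\bx_{J_i}]$ is positive
on $\K$, then $f\in\mH(F_1)+\cdots+\mH(F_t)$.
\end{theorem}
\begin{proof}
We use induction on $t$. The case $t=1$ is Theorem~\ref{th:lin} or~\ref{th:nonlin}.
For $t>1$, put $J'=J_1\cup\cdots\cup J_{t-1}$, $J=J'\cap J_t$ and $f'=f-f_t$. Let
$\K'\subseteq\RR^{J'}$ be defined by $G_1,\ldots,G_{t-1}\succeq0$, and
$\K_t\subseteq\RR^{J_t}$ by $G_t\succeq0$. Both sets are compact.

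Each pair $(\bw,\bz)\in\K'\times\K_t$ satisfies
\begin{equation}\label{eq:pen}
f'(\bw)+f_t(\bz)+L\|\bw_J-\bz_J\|>0
\end{equation}
for large $L$, since $f'(\bw)+f_t(\bz)$ is a value of $f$ on $\K$ when $\bw_J=\bz_J$.
The open sets defined by \eqref{eq:pen} increase with $L$, so by compactness one $L>0$ serves
for all pairs. Enlarge it so that $f'+L>0$ on $\K'$. The function
\[
\varphi(\by):=\min\big(\{L\}\cup\{f_t(\bz)+L\|\by-\bz_J\|\mid\bz\in\K_t\}\big),
\qquad\by\in\RR^J,
\]
is Lipschitz. It satisfies $\varphi(\bz_J)\le f_t(\bz)$ on $\K_t$, and
$f'(\bw)+\varphi(\bw_J)\ge\delta$ on $\K'$ for some $\delta>0$. By the Weierstrass theorem,
some $p\in\RR[\bx_J]$ satisfies $\varphi-\delta<p<\varphi$ on the projections of $\K'$ and
$\K_t$ to $\RR^J$. Then $f_t-p>0$ on $\K_t$, so $f_t-p\in\mH(F_t)$. Also $f'+p>0$ on $\K'$, and by
(ii) the term $p$ can be absorbed into some $f_k$ with $k<t$. The induction hypothesis gives
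$f'+p\in\sum_{i<t}\mH(F_i)$, and adding the two representations finishes the proof.
\end{proof}

\section{Comparing with earlier proofs}\label{sec:comp}

Proposition~\ref{prop:main} uses the form of $\mH(F)$ only in its last step. For any Archimedean
semiring $S\subseteq\RR[\bx]$ and any $f\notin S$, the same argument gives a point at which all
of $S$ is nonnegative and $f$ is nonpositive. This is Krivine's theorem for $\RR[\bx]$.
We therefore compare with the proofs of that theorem as well as with \cite{Guo}.

\vskip 5pt
\noindent{\itshape Extreme functionals.}
The proof in \cite{Guo} uses separation in the infinite-dimensional space $\RR[\bx]$, the
theorems of Tychonoff and Krein--Milman, and a three-case argument that extreme functionals
are multiplicative. Lemma~\ref{lem:key} replaces all of these. In addition, \cite{Guo} obtains
the Archimedean property from a description of the polar of a spectrahedron \cite{RG} and
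from a telescoping computation with partial traces. Neither is needed here.

\vskip 5pt
\noindent{\itshape Maximal modules.}
The proof of Becker and Schwartz \cite{BS,Mar} is the closest to ours. It has two stages.
The first shows that $-1\in S-fS$. Otherwise Zorn's lemma extends $S-fS$ to a maximal proper
$S$-module $Q$. One proves that $Q\cup-Q$ is the whole ring and that the cuts defined by $Q$ form
a ring homomorphism to $\RR$, which contradicts the positivity of $f$. The second stage starts
from $pf-1\in S$ with $p\in S$ and $N-p\in S$, and iterates
\[
(pf-1)+(N-p)(f+r)+rp=N\left(f+r-\tfrac1N\right),\qquad r\ge0,
\]
to lower the constant $r$ in $f+r\in S$. Identity \eqref{eq:id} has $\varepsilon(N+p)$ in place of
$rp$. This change removes the requirement $p\in S$, so a whole ideal can be added to $S$.
Since the $n$ equations $x_i=u_i$ determine a point, the first stage disappears.

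\vskip 5pt
\noindent{\itshape P\'olya's theorem.}
Averkov \cite[Lemma 5]{Ave}, simplifying arguments of Berr and W\"ormann \cite{BW} and of
Schweighofer, treats finitely many scalar constraints. He introduces slack variables, adds a
penalty term chosen by compactness, homogenizes, and applies P\'olya's theorem. That theorem is
itself a Positivstellensatz, proved by a multinomial expansion and uniform convergence.
A PMI would also require a reduction to finitely many scalar inequalities. Our proof has none of
these steps. The P\'olya route has the advantage of being constructive.

\vskip 5pt
\noindent{\itshape Other approaches.}
Schm\"udgen and Sch\"otz \cite[Theorem 3.3]{SS} use a Bernstein-type identity to reduce to the
Archimedean Positivstellensatz for quadratic modules, which then needs its own proof.
A point-free treatment of representation theorems of this kind is given by Coquand \cite{Coq}.

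\section{Conclusions}\label{sec:con}

The Handelman and Krivine--Stengle theorems for PMI constraints follow from $n+1$ applications
of identity \eqref{eq:id}, once the generators of $\RR[\bx]$ are known to be bounded.
The proof takes suprema over certificates of all degrees, so it gives no bound on the number $m$
in \eqref{eq:rep}. Degree bounds for scalar constraints were recently obtained in \cite{HVZ}.
It would be interesting to know whether a truncated form of Lemma~\ref{lem:key} gives useful
bounds for matrix constraints.

\end{document}
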